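# On the size of weights for random threshold gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large integer weights are needed to simulate a threshold gate whose $n$ real weights are independent and identically distributed. We give an explicit distribution, the same for all $n$, for which with high probability a threshold chosen after the weights forces size $2^{(n\log n)/2-O(n)}$. Up to the $O(n)$ term this is the worst case. For the same distribution and inputs from $\{0,1\}$, the threshold $0$ forces size $2^{(n\log n)/4-O(n)}$. For inputs from $\{-1,1\}$ there is no such example: for every distribution and every threshold fixed in advance, size $2^{2n+o(n)}$ suffices with high probability.

keywords: Threshold function, integer weights, random weights, polar codes.

AMS classification: 68R05, 60C05

## 1 Introduction

A threshold gate with weights $w\in\mathbb R^n$ and threshold $t$ computes $\operatorname{sign}(w\cdot x-t)$, where $\operatorname{sign}(0)=1$. The inputs $x_i$ range over a finite set $\Sigma$ of integers. Let $W_\Sigma(w,t)$ be the least value of $\max_i|v_i|$ over the integer vectors $v$ that, with a suitable threshold, compute the same function on $\Sigma^n$. Logarithms are to base 2.

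For Boolean inputs the worst case is well understood. Weights of size $2^{-n}(n+1)^{(n+1)/2}$ always suffice [8]. Håstad [7] proved that size $2^{(n\log n)/2-n-o(n)}$ can be necessary when $n$ is a power of 2, and Alon and Vũ [1] obtained $2^{(n\log n)/2-2n-o(n)}$ for all $n$. In these examples each weight is carefully matched to the others.

In his last section Håstad asks whether such a lower bound could instead be proved for a random threshold function, and how a random threshold function should be defined. He observes that $O(n)$ bits per weight suffice when $w$ is a random unit vector, which amounts to taking independent Gaussian weights. He leaves open whether this is an artifact of the definition. We take up the question when the Gaussian is replaced by an arbitrary distribution.

The obvious attempt is to sample from the $k$ weights of a hard gate. One needs about $k\ln k$ samples to see all of them, so this argument gives only $\Omega(n)$ bits. We know of no earlier superlinear bound for independent, identically distributed weights, even with a distribution that depends on $n$.

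We construct one distribution $\mu$ such that $n$ independent samples satisfy, with high probability,

$$\max_t W_{\{-1,1\}}(w,t)\ge 2^{(n\log n)/2-O(n)}\qquad\text{and}\qquad W_{\{0,1\}}(w,0)\ge 2^{(n\log n)/4-O(n)}.$$

The first bound also holds for $W_{\{-1,0,1\}}(w,0)$, and it is optimal apart from the $O(n)$ term. We do not improve that term in the bounds of [1, 7]. We do obtain a new kind of worst-case example, namely a weight vector almost all of whose subvectors, of every sufficiently large length, are nearly as hard as their length permits.

We then show that the threshold in the first bound has to depend on the weights. For every distribution and every fixed $t$ we have $W_{\{-1,1\}}(w,t)\le 2^{2n+o(n)}$ with high probability. No regularity of the distribution is assumed. So Håstad's observation does not depend on the choice of the Gaussian, but it does depend on writing the inputs as $\pm1$.

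Our distribution uses Håstad's idea of ordering characters lexicographically. The missing samples are treated as erasures and handled by Arıkan's polarization [3], with estimates that follow Arıkan and Telatar [4]. The upper bound combines the classical vertex argument [8, 7] with a count of residue classes.

Section 2 contains the construction and the lower bounds, and Section 3 the upper bound. In Section 4 we discuss other input sets and some open problems.

## 2 A distribution requiring large weights

Let $k\ge0$ have binary expansion $k=\sum_{j\ge1}k_j2^{j-1}$, and let $|k|$ be the number of digits equal to 1. For an infinite sequence $\xi$ of signs put $\varphi_k(\xi)=\prod_{j:k_j=1}\xi_j$. Choose a *colour* $\beta\in\{0,1\}$, a sign $\sigma$ and an *address* $\xi\in\{-1,1\}^{\mathbb N}$, uniformly and independently. We let $\mu$ be the distribution of

$$\sigma\sum_{k\ge0}2^{-(2k+\beta)^2}\varphi_k(\xi).$$

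In this section $w_1,w_2,\dots$ are independent samples from $\mu$, and $w_i$ comes from $(\beta_i,\sigma_i,\xi^i)$. For $z\in\{-1,0,1\}^n$ and $b\in\{0,1\}$ define

$$c_{2k+b}(z)=\sum_{i:\beta_i=b}z_i\sigma_i\varphi_k(\xi^i).$$

These are integers of absolute value at most $n$, and $w\cdot z=\sum_r2^{-r^2}c_r(z)$.

**Lemma 2.1** *Let $n\ge2$. If the first nonzero coefficient $c_r(z)$ has $r\ge\log n$, then $w\cdot z$ is nonzero and has the sign of $c_r(z)$.*

**Proof:** The later terms contribute at most $n\sum_{j\ge1}2^{-(r+j)^2}\le n2^{-2r}2^{-r^2}<2^{-r^2}$ in absolute value. ■

The main result is most easily stated for inputs from $\{0,1\}$.

**Theorem 2.2** *There is a constant $C$ such that for all sufficiently large $n$, with probability at least $1-2^{-n^{1/6}}$, a vector $w$ of $n$ independent samples from $\mu$ has both of the following properties.*

*(a) For some $x^0\in\{0,1\}^n$ we have $W_{\{0,1\}}(w,w\cdot x^0)\ge2^{(n\log n)/2-Cn}$.*

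*(b) $W_{\{0,1\}}(w,0)\ge2^{(n\log n)/4-Cn}$.*

The other lower bounds of the introduction follow at once, so we record them first.

**Theorem 2.3** *If $w$ has property (a), then $\max_tW_{\{-1,1\}}(w,t)$ and $W_{\{-1,0,1\}}(w,0)$ are both at least $2^{(n\log n)/2-Cn}$.*

**Proof:** The substitution $x_i\mapsto2x_i-1$ changes only the threshold of a gate, which gives the first claim. For the second, restrict $\operatorname{sign}(w\cdot z)$ to the set $\{0,1\}^n-x^0\subseteq\{-1,0,1\}^n$. ■

We turn to the proof of Theorem 2.2. Given a base point $x^0\in\{0,1\}^n$, call $z$ *admissible* if $x^0+z\in\{0,1\}^n$. Vectors are *disjoint* if their supports are pairwise disjoint. A sum of disjoint admissible vectors is admissible.

Fix a colour $b$. For a finite string $u$ of signs, let $I_u$ be the set of inputs of colour $b$ whose address begins with $u$. For $i\in I_u$ let $\xi^i/u$ be the address with this prefix deleted. A *$(u,k)$-witness of sign $\epsilon$* is an admissible $z$, supported on $I_u$, such that

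$$\sum_{i\in I_u}z_i\sigma_i\varphi_l(\xi^i/u)=\begin{cases}0&\text{if }l<k,\\ \epsilon2^{|k|}&\text{if }l=k.\end{cases}$$

When $u$ is the empty string $\emptyset$ we speak of a *$k$-witness of colour $b$*. Its first nonzero coefficient is $c_{2k+b}(z)$, and this has sign $\epsilon$.

Many disjoint witnesses force large weights. The argument is an alternating chain of the kind used for the function ODD-MAX-BIT [5]. The two colours are there to keep consecutive links of the chain disjoint.

**Lemma 2.4** *Let $n\ge 2$, let $G$ be a finite nonempty set of integers $k\ge\log n$, and let $a_k\ge2$ for $k\in G$. Suppose that for each $k\in G$ there are $a_k$ disjoint positive $k$-witnesses of colour 0 and $a_k$ disjoint negative $k$-witnesses of colour 1. Then*

$$W_{\{0,1\}}(w,w\cdot x^0)\ge\frac1n\prod_{k\in G}(a_k-1)^2.$$

**Proof:** Suppose that the integer vector $v$ and the threshold $s$ compute the function. Its value at $x^0$ is 1, so $h=v\cdot x^0-s$ is nonnegative.

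List the $2|G|$ given families as $Z_1,Z_2,\dots$ in decreasing order of $2k+b$. The colours alternate, and the witnesses in $Z_j$ have sign $\epsilon_j=(-1)^j$. Let $y_j$ be the sum of the members of $Z_j$, and put $m_j=\min_{z\in Z_j}\epsilon_j\,v\cdot z$. For $z\in Z_1$, Lemma 2.1 gives $h+v\cdot z<0$. Hence $m_1>h$ and $m_1\ge1$.

Assume that $m_j>h$, and take $z\in Z_{j+1}$. The vectors $z$ and $y_j$ have different colours, so $z+y_j$ is admissible. Its first nonzero coefficient is that of $z$. By Lemma 2.1,

$$\epsilon_{j+1}(h+v\cdot z+v\cdot y_j)\ge0.$$

It follows that $m_{j+1}\ge|Z_j|m_j-h\ge(|Z_j|-1)m_j$. In particular $m_{j+1}>h$, and the induction continues. For the last index $j$ we have $n\max_i|v_i|\ge|v\cdot y_j|\ge|Z_j|m_j$, which proves the lemma. ■

Witnesses can be built recursively. Write $u+$ and $u-$ for the two extensions of $u$ by one sign.

**Lemma 2.5** *A $(u+,k)$-witness or a $(u-,k)$-witness is a $(u,2k)$-witness of the same sign. The sum of a $(u+,k)$-witness of sign $\epsilon$ and a $(u-,k)$-witness of sign $-\epsilon$ is a $(u,2k+1)$-witness of sign $\epsilon$.*

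**Proof:** If $\xi$ consists of $\xi_1$ followed by $\xi'$, then $\varphi_{2l}(\xi)=\varphi_l(\xi')$ and $\varphi_{2l+1}(\xi)=\xi_1\varphi_l(\xi')$. So in both cases the sums with index below $2k$ vanish. In the first case the sum with index $2k$ is $\epsilon2^{|k|}$. In the second it is 0, and the sum with index $2k+1$ is $\epsilon2^{|k|+1}$. ■

This is the recursion of a polar code on the erasure channel [3]. It also occurs in the study of order shattering [2]. Here we must in addition keep track of signs and of the number of disjoint witnesses.

For part (a) we are free to choose $x^0$. We count with values in $\{0,\frac12,1,2,3,\dots\}$, where $\frac12$ stands for a single witness whose sign is still ours to choose. Define

$$a\oplus a'=\begin{cases}a+a'&\text{if }a+a'<1,\\ \lfloor a+a'\rfloor&\text{otherwise.}\end{cases}$$

This operation is monotone in both arguments. Fix a colour and a depth $L$. For $u$ of length $L$, let $A(u,0)$ be $\frac12$ if $I_u\ne\emptyset$ and 0 otherwise. For $u$ of length $L-d$ with $d\ge1$, and for $k<2^{d-1}$, put

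$$A(u,2k)=A(u+,k)\oplus A(u-,k),\qquad A(u,2k+1)=\min\big(A(u+,k),A(u-,k)\big).\tag{1}$$

**Lemma 2.6** *The bits of $x^0$ at the inputs of the given colour can be chosen so that, for every $k<2^L$ and each sign, there are $\lfloor A(\emptyset,k)\rfloor$ disjoint $k$-witnesses of that sign.*

**Proof:** We prove the following by induction from the leaves. Suppose that a sign is prescribed for each $k$ with $A(u,k)=\frac12$. Then $x^0$ can be chosen on $I_u$ so that

1. if $A(u,k)=\frac12$, there is a $(u,k)$-witness of the prescribed sign;
2. if $A(u,k)$ is an integer, then for each sign there are $A(u,k)$ disjoint $(u,k)$-witnesses of that sign.

At a nonempty leaf with prescribed sign $\epsilon$, take $i\in I_u$ and choose $x_i^0$ so that $\epsilon\sigma_i$ times the $i$th unit vector is admissible.

At an inner node we make prescriptions for the two children, separately for each $k$, and apply Lemma 2.5. Let $a=A(u+,k)$ and $a'=A(u-,k)$. There are three cases.

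- Both are integers. No prescription is needed. We pool the witnesses for $2k$ and pair them off for $2k+1$.
- One is 0 and the other is $\frac12$. Then $A(u,2k)=\frac12$ and $A(u,2k+1)=0$. We pass the sign prescribed for $2k$ to the child with value $\frac12$.
- The smaller one is $\frac12$. Then a sign $\epsilon$ is prescribed for $2k+1$. We ask $u+$ for the sign $\epsilon$ and $u-$ for the sign $-\epsilon$, where a child with integer value needs no prescription. This gives the witness for $2k+1$. If $a=a'=\frac12$, it also gives one witness of each sign for $2k$, as required. Otherwise $A(u,2k)=\max(a,a')$, and the child with integer value supplies the witnesses for $2k$.

The sets $I_{u+}$ and $I_{u-}$ are disjoint, so the two choices given by induction can be combined. ■

It remains to see how large the values in such a recursion become. For a word $\omega\in\{0,1\}^m$ consider the complete binary tree of depth $m$. Its leaves are independent, equal to $\frac12$ with probability $p$ and to 0 otherwise. A node at height $j$ applies $\oplus$ to its children if $\omega_j=0$, and takes their minimum if $\omega_j=1$. Let $X_\omega(p)$ be the value at the root.

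**Lemma 2.7** *There is a constant $C_1$ such that the following holds for all sufficiently large $m$ and all $p\in[m^{-3},1]$. There are a set $\Gamma\subseteq\{0,1\}^m$ and positive integers $g(\omega)$, $\omega\in\Gamma$, with*

$$\Pr\big[X_\omega(p)<2^{g(\omega)}+1\big]\le2^{-2^{m/4}}\quad(\omega\in\Gamma),\qquad \sum_{\omega\in\Gamma}g(\omega)\ge p2^m\Big(\frac m2-C_1\log\frac2p\Big).$$

**Proof:** Let $p_j=p_j(\omega)$ be the probability that a node at height $j$ is nonzero. Then $p_0=p$, and $p_j$ equals $2p_{j-1}-p_{j-1}^2$ if $\omega_j=0$ and $p_{j-1}^2$ if $\omega_j=1$.

In the first half of the proof $\omega$ is uniformly random, so that $(p_j)$ is a martingale. A step from the value $y$ multiplies $y(1-y)$ by $(1-y)(2-y)$ or by $y(1+y)$. By Cauchy–Schwarz the square roots of these factors sum to at most $\sqrt3$. Hence, as in [4, Lemma 1], where the estimate is credited to Hajek,

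$$\mathbb E\sqrt{p_j(1-p_j)}\le(3/4)^{j/2}.\tag{2}$$

Write the part of $\omega$ after position $j$ as $1^{R_0}01^{R_1}0\cdots01^{R_s}$, and put $Y_j=\sum_i2^{-i}R_i$. Extending $\omega$ to an infinite random word can only increase $Y_j$, and then each $R_i$ equals $r$ with probability $2^{-r-1}$. By convexity,

$$\mathbb E\,2^{Y_j/4}\le\sum_{r\ge0}2^{-r-1}2^{r/2}<2.\tag{3}$$

Let $E_j$ be the event that $1-p_j\le2^{-j/4}$ and $Y_j\le j/20$. If the first condition fails, then $p_j\le2^{j/8}\sqrt{p_j(1-p_j)}$. That condition depends only on $\omega_1,\dots,\omega_j$, so the martingale property, (2) and (3) give

$$\mathbb E\big[p_m\mathbf 1_{E_j^c}\big]\le2^{j/8}(3/4)^{j/2}+2\cdot2^{-j/80}\le3\cdot2^{-j/80}.\tag{4}$$

Let $\tau$ be the least $j$ with $80\le j<m$ for which $E_j$ holds, and let $\tau=m$ if there is none. Let $\zeta$ be the number of zeros in $\omega$. We define

$$g=\zeta-\tau-5,\qquad\Gamma=\{\omega:g(\omega)\ge m/4\}.$$

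For each $j$ we have $\mathbb E[p_m\mathbf 1_{\omega_j=0}]=\mathbb E[p_j\mathbf 1_{\omega_j=0}]\ge p/2$, and so $\mathbb E[p_m\zeta]\ge pm/2$. By (4),

$$\mathbb E[p_m\tau]\le80p+\sum_{j\ge80}\min\big(p,\,3\cdot2^{-j/80}\big)=O\Big(p\log\frac2p\Big).$$

Outside $\Gamma$ we have $\zeta<3m/8$ or $\tau>\lfloor m/8\rfloor-5$. Chernoff's bound and (4) show that $\mathbb E[p_m\mathbf 1_{\Gamma^c}]$ is exponentially small in $m$, and hence at most $p/m$. Therefore

$$2^{-m}\sum_{\omega\in\Gamma}g(\omega)\ge\mathbb E[p_mg\mathbf 1_\Gamma]\ge\mathbb E[p_mg]-\frac m4\,\mathbb E[p_m\mathbf 1_{\Gamma^c}]\ge\frac{pm}2-O\Big(p\log\frac2p\Big).$$

For the second half fix $\omega\in\Gamma$, so that only the leaves are random. Put $j=\tau(\omega)$. Then $80\le j<m$, the event $E_j$ holds, and the number $s$ of zeros after position $j$ is at least $g(\omega)+5$.

For a node with value $X$ let $Q=\mathbb E\,2^{-j\lfloor X\rfloor}$. This depends only on the height of the node. A node at height $j+R_0$ is zero with probability at most $2^{R_0-j/4}$. Its parent applies $\oplus$, and has value at least 1 unless a child is zero. Thus at height $j+R_0+1$,

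$$Q\le2^{1+R_0-j/4}+2^{-j}\le2^{2+R_0-j/4}.$$

From here on a minimum replaces $Q$ by at most $2Q$. The operation $\oplus$ replaces it by at most $Q^2$, because $\lfloor a\oplus a'\rfloor\ge\lfloor a\rfloor+\lfloor a'\rfloor$ and the children are independent. At the root we get

$$\log Q\le2^{s-1}\Big(2+R_0-\frac j4\Big)+\sum_{i=1}^s2^{s-i}R_i\le2^{s-1}\Big(2-\frac j4+2Y_j\Big)\le-j2^{s-4},$$

where the last step uses $Y_j\le j/20$ and $j\ge80$. Markov's inequality now gives

$$\Pr\big[\lfloor X_\omega(p)\rfloor\le2^{s-5}\big]\le2^{-j2^{s-5}}.$$

Since $s-5\ge g(\omega)\ge m/4$, the lemma follows. ■

Let $k\ge1$ have $d$ binary digits, and let $\omega$ be the word they form, with the most significant digit first. For $\nu>0$ put

$$X_{k,\nu}=X_\omega\big(1-e^{-\nu/2^d}\big).$$

**Lemma 2.8** *For all sufficiently large $\nu$ there are a set $G$ of integers in $[\sqrt\nu,\nu^2]$ and integers $a_k\ge2$, $k\in G$, with*

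$$\Pr[X_{k,\nu}<a_k]\le2^{-\nu^{1/5}}\quad(k\in G),\qquad\sum_{k\in G}\log(a_k-1)\ge\tfrac12\nu\log\nu-O(\nu).$$

**Proof:** Let $\ell=\log\nu$ and $\pi_d=1-e^{-\nu/2^d}$. The leading digit of $k$ is 1. Hence $X_{k,\nu}$ is distributed as $X_{\omega'}(\pi_d^2)$, where $\omega'$ consists of the other $d-1$ digits.

Put $n_d=2^{d-1}\pi_d^2$. From $\pi_{d-1}=2\pi_d-\pi_d^2$ we get $n_d=2^d\pi_d-2^{d-1}\pi_{d-1}$, and so $\sum_{d\ge1}n_d=\nu-\pi_0$. The inequalities $\frac12\min(1,y)\le1-e^{-y}\le\min(1,y)$ give

$$n_d\le\nu2^{-|d-\ell|},\qquad\pi_d^2\ge4^{-|d-\ell|-1}.$$

For each $d$ with $|d-\ell|\le\log\ell$ we may therefore apply Lemma 2.7 with $m=d-1$ and $p=\pi_d^2$. Let $G$ consist of the $k$ whose word $\omega'$ lies in one of the resulting sets $\Gamma$, and put $a_k=2^{g(\omega')}+1$. For large $\nu$ these $k$ lie in the stated range, and $2^{m/4}\ge\nu^{1/5}$.

The omitted values of $d$ have $\sum n_d=O(\nu/\ell)$. Consequently

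$$\sum_{k\in G}\log(a_k-1)\ge\sum_{|d-\ell|\le\log\ell}n_d\Big(\frac\ell2-O(1+|d-\ell|)\Big)\ge\frac{\nu\ell}2-O(\nu).$$

This is the required bound. ■

**Proof:** (Of Theorem 2.2) Let $M$ be a Poisson variable with mean $\lambda=n-n^{2/3}$, independent of the samples. We look for witnesses among the first $M$ inputs. If $M\le n$, which fails with probability at most $e^{-n^{1/3}/2}$, we pad them and $x^0$ with zeros to length $n$. For each $d$, the numbers of these $M$ inputs with a given colour, sign and address prefix of length $d$ are independent Poisson variables with mean $\lambda/2^{d+2}$.

For (a), take $G$ and $a_k$ from Lemma 2.8 with $\nu=\lambda/2$, and take $L$ with $2^L>\nu^2$. Fix a colour and a number $k\in G$ with $d$ digits. Expanding (1) $d$ times expresses $A(\emptyset,k)$ by the tree that defines $X_{k,\nu}$, with leaves $A(u,0)$ for the strings $u$ of length $d$. We have $A(u,0)\ge\frac12$ whenever $I_u\neq\emptyset$. These events are independent and have probability $1-e^{-\nu/2^d}$. By monotonicity,

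$$\Pr[A(\emptyset,k)<a_k]\le\Pr[X_{k,\nu}<a_k]\le2^{-\nu^{1/5}}.$$

Suppose that $M\le n$ and that $A(\emptyset,k)\ge a_k$ for both colours and all $k\in G$. Choose $x^0$ by applying Lemma 2.6 to each colour. Lemma 2.4 then gives

$$\log W_{\{0,1\}}(w,w\cdot x^0)\ge\nu\log\nu-O(\nu)=\tfrac12n\log n-O(n).$$

For (b), take $x^0=0$ and apply Lemma 2.8 with $\nu=\lambda/4$. Fix a colour, and let $A^\epsilon(u,k)$ be the largest number of disjoint $(u,k)$-witnesses of sign $\epsilon$. By Lemma 2.5,

$$A^\epsilon(u,2k)\ge A^\epsilon(u+,k)+A^\epsilon(u-,k),\qquad A^\epsilon(u,2k+1)\ge\min\big(A^\epsilon(u+,k),A^{-\epsilon}(u-,k)\big).$$

Expanding $A^\epsilon(\emptyset,k)$ as before, we reach each string $u$ of length $d$ exactly once, with a sign $\epsilon(u)$ that does not depend on the samples. We have $A^{\epsilon(u)}(u,0)\ge1$ whenever some $i\in I_u$ has $\sigma_i=\epsilon(u)$. Again these events are independent and have probability $1-e^{-\nu/2^d}$. So $A^\epsilon(\emptyset,k)\ge a_k$ except with probability $2^{-\nu^{1/5}}$. Lemma 2.4 now gives

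$$\log W_{\{0,1\}}(w,0)\ge\nu\log\nu-O(\nu)=\tfrac14n\log n-O(n).$$

The total probability of failure is $e^{-n^{1/3}/2}+O(n^2)\,2^{-(\lambda/4)^{1/5}}$, which is below $2^{-n^{1/6}}$ for large $n$. ■

The error probabilities are summable, so almost every infinite sequence of samples has properties (a) and (b) for all large $n$. Because $\mu$ does not depend on $n$, we also get a statement about a single gate.

**Theorem 2.9** *There is a constant $n_0$ such that for every $N\ge n_0$ some $w\in\mathbb R^N$ has the following property. For every $n$ with $n_0\le n\le N$, all but a fraction $2^{-n^{1/7}}$ of the subvectors of $w$ of length $n$ satisfy (a) and (b).*

**Proof:** Take $N$ independent samples from $\mu$. By Theorem 2.2 and Markov's inequality, the claim fails for a given $n$ with probability at most $2^{n^{1/7}-n^{1/6}}$. The sum over $n\ge n_0$ is less than 1 when $n_0$ is large. ■

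In particular, the function $\operatorname{sign}(w\cdot x)$ on $\{0,1\}^N$ has a hard restriction to almost every set of $n\ge n_0$ inputs. After the other inputs are set to 0 it still requires weights of size $2^{(n\log n)/4-O(n)}$.

## 3 An upper bound for every distribution

We now show that no distribution behaves like $\mu$ on inputs from $\{-1,1\}$ when the threshold is fixed in advance. The reason is parity. Among $2n$ samples, many sets of size $n$ have a signing whose sum is about as close to the threshold as is typical. Signings of different sets are different modulo 2, so they can be used as digits in a binary expansion. This produces so many integer points near one hyperplane that its normal can be taken to be short. A related use of residue classes to control a lattice appears in [6].

**Lemma 3.1** *Let $N,q\ge2$ and $K\ge1$ be integers, and let $B=\{-K,\dots,K\}^N$. Let $w\in\mathbb R^N$ and $\eta>0$. Suppose that the vectors $z\in B$ with $|w\cdot z|\le q^2\eta$ meet at least $\rho q^N$ residue classes modulo $q$, where $\rho>0$. Then there is an integer vector $v$ with*

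$$\max_i|v_i|\le6q^2N(2K)^N\rho^{-\lceil2\log N\rceil}$$

*such that $\operatorname{sign}(v\cdot z+KN)=\operatorname{sign}(w\cdot z)$ for all $z\in B$ with $w\cdot z=0$ or $|w\cdot z|\ge\eta$.*

**Proof:** Consider the polyhedron of those $u\in\mathbb R^N$ that satisfy, for all $z\in B$,

1. $u\cdot z=0$ if $w\cdot z=0$;
2. $u\cdot z\ge1$ if $w\cdot z\ge\eta$;
3. $|u\cdot z|\le q^2$ if $|w\cdot z|\le q^2\eta$.

It contains $w/\eta$. Each unit vector or its negative occurs in a constraint, so the polyhedron has a vertex $u$. The constraints that are tight at $u$ provide linearly independent vectors $z_1,\dots,z_N\in B$ with $|u\cdot z_i|\le q^2$. We bound $\|u\|_\infty$, and may assume that $u\ne0$.

Let $D$ be a set of at least $\rho q^N$ vectors in $B$ that are distinct modulo $q$ and satisfy $|u\cdot z|\le q^2$. Put $m=\lceil2\log N\rceil$, and let $Y$ be the set of sums $\sum_{j=0}^{m-1}q^jd_j$ with $d_j\in D$. Reduction modulo $q$ recovers first $d_0$, then $d_1$, and so on. Hence $|Y|\ge\rho^mq^{mN}$.

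Let $\Pi=\{\sum_i\theta_iz_i:0\le\theta_i<1\}$, and let $\Delta$ be its volume. The translates of $\Pi$ by $\mathbb Z^N$ cover every point exactly $\Delta$ times. Therefore $Y+\Pi$ has volume at least $|Y|$.

With $R=q^m+N$, every point $y$ of $Y+\Pi$ satisfies $\|y\|_\infty\le KR$ and $|u\cdot y|\le q^2R$. Integrating first along a coordinate where $|u_i|$ is largest, we find

$$\rho^mq^{mN}\le(2KR)^{N-1}\,\frac{2q^2R}{\|u\|_\infty}.$$

Since $q^m\ge N^2$ we have $(R/q^m)^N\le e$. Thus $K\|u\|_\infty\le eq^2(2K)^N\rho^{-m}$.

Let $v$ be obtained by rounding each coordinate of $2KNu$ to a nearest integer. It satisfies the stated bound, and $|v\cdot z-2KN\,u\cdot z|\le KN/2$ on $B$. If $w\cdot z=0$ or $w\cdot z\ge\eta$, then $v\cdot z\ge-KN/2$. If $w\cdot z\le-\eta$, then $v\cdot z\le-3KN/2$. ■

**Theorem 3.2** *Let $\Sigma$ be a set of at least two integers in $[-a,a]$, where $a$ is an integer. Suppose that they are all congruent to $r$ modulo $q$, where $q\ge2$ and $\gcd(r,q)=1$. Let $n\ge2$, $0<\delta<1$ and $t\in\mathbb R$ be given, and let $w_1,\dots,w_n$ be independent samples from any distribution on $\mathbb R$. Then with probability at least $1-2\delta$,*

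$$W_\Sigma(w,t)\le\big(2a(q-1)\big)^{qn}\,2^{O(\log n\,\log(n/\delta))},$$

*where the implied constant depends only on $a$ and $q$. For $\Sigma=\{-1,1\}$ the bound is $2^{2n+O(\log n\,\log(n/\delta))}$.*

**Proof:** For $y\in\mathbb R^n$ let $\gamma(y)$ be the least nonzero value of $|y\cdot x-t|$ over $x\in\Sigma^n$. If there is none, the gate is constant and we put $\gamma(y)=\infty$. Choose $\eta\in(0,\infty]$ with

$$\Pr[\gamma(w)<\eta]\le\delta\le\Pr[\gamma(w)\le\eta].$$

If $\eta=\infty$, the gate is constant with probability at least $1-\delta$. So assume that $\eta$ is finite.

Put $N=qn+1$, $K=a(q-1)$ and $\rho=(\delta/N)^q$. Let $W_0$ be the bound of Lemma 3.1 for these values. It has the form claimed in the theorem. Call $y$ *bad* if $\gamma(y)\ge\eta$ and $W_\Sigma(y,t)>W_0$. It is enough to prove that $w$ is bad with probability less than $\delta$. Suppose that this is false.

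Draw $qn$ independent samples. Call an ordered partition $S_0,\dots,S_{q-1}$ of $\{1,\dots,qn\}$ into sets of size $n$ *useful* if the subvector on $S_0$ is bad and each of the other subvectors has $\gamma\le\eta$. By independence, a given partition is useful with probability at least $\delta^q$. We can therefore fix the samples so that at least a fraction $\delta^q$ of the partitions are useful. Append $-t$ to the samples and call the result $\bar w\in\mathbb R^N$.

The number of partitions is the largest of at most $N^{q-1}$ multinomial coefficients with sum $q^{qn}$. Hence the number of useful partitions is at least $\delta^qq^{qn}/N^{q-1}\ge\rho q^N$.

Take a useful partition. For $1\le j<q$ there is a vector $z^{(j)}$ with entries from $\Sigma$ on $S_j$, last entry 1 and all other entries 0, such that $|\bar w\cdot z^{(j)}|\le\eta$. Put

$$z=\sum_{j=1}^{q-1}j\,z^{(j)}.$$

Then $|\bar w\cdot z|\le q^2\eta$. The last entry of $z$ is $q(q-1)/2$, which is at most $K$ because $q\le2a$. The other entries are at most $K$ in absolute value, so $z\in B$. On $S_j$ the entries of $z$ are congruent to $jr$ modulo $q$. Thus different useful partitions give different residue classes.

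Lemma 3.1 now gives a vector $v$ with $\max_i|v_i|\le W_0$. Take the set $S_0$ of any useful partition, and consider the vectors $z$ with entries from $\Sigma$ on $S_0$, last entry 1 and all other entries 0. They lie in $B$, and each has $\bar w\cdot z=0$ or $|\bar w\cdot z|\ge\eta$. So the restriction of $v$ to $S_0$, with threshold $-KN-v_N$, computes the gate of a bad vector. This is a contradiction. ■

The term $\log n\,\log(1/\delta)$ is really needed when $\delta$ is very small. To see this, let $n$ be even, let $k\le n/2$ be large, and let $h\in\mathbb R^k$ have property (a) with base point $x^0$. Draw each weight as $h_J$ for a uniformly random index $J$.

The first $2k$ draws produce every index exactly twice with probability $(2k)!/(2k^2)^k\ge4^{-k}$. The remaining draws produce every index an even number of times with probability

$$2^{-k}\sum_{T\subseteq\{1,\dots,k\}}(1-2|T|/k)^{n-2k}\ge2^{-k}.$$

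When both happen, fix the later inputs in cancelling pairs, and fix one of the first two inputs with index $i$ to $1-2x_i^0$. What is left is the gate in (a). So $W_{\{-1,1\}}(w,0)\ge2^{(k\log k)/2-Ck}$ with probability at least $8^{-k}$.

## 4 Final discussion

Håstad [7] also considers the input sets $\{0,1,\dots,a\}$ and $\{-a,2-a,\dots,a\}$. For fixed $a\ge 1$ the worst case is $\frac12n\log n+O(n)$ bits per weight for both. With independent, identically distributed weights and threshold 0 they behave differently. The following statements hold with high probability.

- For $\{-a,2-a,\dots,a\}$ with $a$ odd, $O(n)$ bits suffice for every distribution, by Theorem 3.2.
- For the same set with $a$ even, $\mu$ requires $\frac12n\log n-O(n)$ bits, by Theorem 2.3.
- For $\{0,1,\dots,a\}$, $\mu$ requires at least $\frac14n\log n-O(n)$ bits, by Theorem 2.2.

Theorem 3.2 also covers weighted voting in which the quota is a fixed fraction $r/q\in(0,1)$, in lowest terms, of the total weight. This is the case $\Sigma=\{-r,q-r\}$.

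We do not know whether the constant $\frac14$ is the best that any distribution can achieve on $\{0,1\}^n$ with threshold 0. The factor 2 is lost because each input can be moved in only one direction. This resembles Wendel's theorem [9], by which about $2k$ symmetric random vectors in general position are needed to surround the origin in $\mathbb R^k$. We have not been able to turn the resemblance into an upper bound.

We also do not know whether the exponent $2n$ for inputs from $\{-1,1\}$ can be lowered to $n+o(n)$. Finally, for an input set such as $\{1,2\}$ with threshold 0, neither of our arguments applies. It would be interesting to know whether the congruence condition of Theorem 3.2 is the only obstacle to large weights for sets of integers with greatest common divisor 1.

## References

[1] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79:133–160, 1997.

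[2] R. P. Anstee, L. Rónyai, and A. Sali. Shattering news. *Graphs and Combinatorics*, 18:59–73, 2002.

[3] E. Arıkan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Transactions on Information Theory*, 55:3051–3073, 2009.

[4] E. Arıkan and E. Telatar. On the rate of channel polarization. In *Proceedings of the IEEE International Symposium on Information Theory*, 2009. arXiv:0807.3806.

[5] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

[6] V. Guruswami, D. Micciancio, and O. Regev. The complexity of the covering radius problem. *Computational Complexity*, 14:90–121, 2005.

[7] J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7:484–492, 1994.

[8] S. Muroga. *Threshold Logic and Its Applications*. Wiley-Interscience, 1971.

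[9] J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11:109–111, 1962.
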